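# ESTIMATION OF GLOBAL REGRESSION FUNCTIONALS WITHOUT SMOOTHNESS WHEN THE DESIGN CAN BE CONTROLLED

Claude

*Autonomous unpublished manuscript*

We consider regression experiments in which the covariate distribution is known and nonatomic, design points may be chosen and repeated, the expected number of runs is at most $n$, and the response has bounded conditional eighth moments. The regression function $m$ is only assumed to be measurable. We show that smooth integral functionals can be estimated with the smallest asymptotic variance that any sequential design allows. They include Pearson's correlation ratio and the measure of subset importance, with denominators bounded away from zero. This confirms a suggestion of Doksum and Samarov (1995).

Assuming that $m(\mathbf X)$ has a bounded density, we then determine, up to constants, the minimax risk for $E\phi(m(\mathbf X))$ for every integrable $\phi$ supported in a fixed interval. The root-$n$ rate is attainable by a sequential design if and only if $\phi$ belongs to the Besov space $B^1_{1,1}$, and by a fixed design if and only if $\phi\in B^1_{2,1}$. For the distribution function of $m(\mathbf X)$ at an interior point, the two rates are $n^{-1/2}\log n$ and $n^{-1/3}$. Finally, for fixed designs with randomly drawn sites, we characterize the replication patterns that permit efficient estimation of $Em^2(\mathbf X)$. No balanced design is among them.

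*AMS subject classifications.* Primary 62G05, 62G20; secondary 62L05, 65C05.

*Key words and phrases.* Correlation ratio, integral regression functionals, sequential design, replication, nested simulation, Besov space.

## 1. Introduction

Let $Y$ be a response and $\mathbf X\in R^d$ a covariate vector with distribution $\mu$. Write $m(\mathbf x)$ and $\sigma^2(\mathbf x)$ for the conditional mean and variance of $Y$. Pearson's correlation ratio $\eta^2=\operatorname{Var}(m(\mathbf X))/\operatorname{Var}(Y)$ is determined by two moments of $Y$ and by $T=Em^2(\mathbf X)$. The latter is one of the global functionals

$$S=E\phi(m(\mathbf X)).\tag{1.1}$$

Nonsmooth $\phi$ also arise. If $Y=\pm1$, then $\phi(t)=|t|$ determines the best possible classification accuracy. An indicator $\phi$ gives the fraction of the population whose mean response exceeds a threshold.

Doksum and Samarov (1995) obtained asymptotically normal estimators of $\eta^2$, and of $S$ for smooth $\phi$, when $m$ and the design density have more than $d$ derivatives. With observational data some smoothness is indispensable, the usual threshold being $d/4$ [cf. Bickel and Ritov (1988) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. In their Remark 2.2, Doksum and Samarov suggested that control of the design might permit *efficient* estimation of $T$ and $\eta^2$ with no smoothness at all, and they pointed to duplicate measurements.

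Duplicates do give the root-$n$ rate. However, the average product of $n/2$ duplicate pairs has normalized variance

$$4E(m^2\sigma^2)+2E\sigma^4+2\operatorname{Var}(m^2).$$

The information bound is $4E(m^2\sigma^2)$ if the runs are distributed according to $\mu$, and $4\{E(|m|\sigma)\}^2$ if they can be allocated freely.

We show that the suggestion is correct and find how far it extends. Section 2 constructs estimators of smooth functionals that attain the bound for free allocation at every measurable $m$. They use a pilot regression estimator which has to be consistent but may converge arbitrarily slowly.

Section 3 treats arbitrary integrable $\phi$ supported in $[-1,1]$, assuming that $m(\mathbf X)$ has a bounded density. The minimax root mean squared error over all sequential designs and estimators is of the exact order

$$n^{-1/2}\Big\{\|\phi\|_1+\int_{n^{-1/2}}^1\frac{\omega_1(\phi,t)}{t^2}\,dt\Big\},\tag{1.2}$$

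where $\omega_1$ is the second modulus of smoothness in $L^1$. The constants depend neither on $\phi$ nor on $d$. Thus the smoothness requirement passes from the unknown function $m$ to the known function $\phi$. We also find the risk for fixed designs, and we extend the efficient construction to every $\phi$ for which (1.2) is $O(n^{-1/2})$. Section 4 shows that efficiency in a fixed design with randomly drawn sites requires a heavy-tailed pattern of replication. Section 5 contains the proofs.

Efficient estimation of regression functionals under a controlled design was studied by Pastukhova and Khasminskii (1989). Information bounds of the Neyman allocation type are standard, also for sequential designs [see Armstrong (2022)]. In sensitivity analysis, Da Veiga and Gamboa (2013) give efficient estimators under smoothness assumptions. Janon, Klein, Lagnoux, Nodet and Prieur (2014) and Klein, Lagnoux, Rochet and Nguyen (2024) study efficiency within the duplicate design. Balakrishnan, Kennedy and Wasserman (2023) show that, with observational data and no structural assumptions, an error of the order of the squared pilot error cannot be removed.

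In operations research, estimation of (1.1) with replication is called nested simulation [Gordy and Juneja (2010), Broadie, Du and Moallemi (2011), Sun, Apley and Staum (2011)]. We borrow from that literature the antithetic differences of Bujok, Hambly and Reisinger (2015) and the randomized bias removal of Rhee and Glynn (2015) and Blanchet and Glynn (2015). These already give the root-$n$ rate for smooth $\phi$, though not the information bound.

The closest predecessor of Section 3 is Giles and Haji-Ali (2019). They attain $n^{-1/2}\log n$ for an indicator by spending more runs on sites near the threshold, and our upper bound uses that idea. Wang, Baharav, Han, Jiao and Tse (2022) derive lower bounds for related bandit problems from Wasserstein distances. Our use of duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). To our knowledge, efficiency without smoothness for nonlinear functionals, the characterization (1.2) and the necessity of the logarithm for an indicator are new.

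## 2. Efficient estimation of explanatory power

A *run* at a *site* $\mathbf x$ returns a response with law $P_{\mathbf x}$, independently of the past. A *procedure* chooses the sites and the number $N$ of runs, using earlier responses and auxiliary randomization, and then reports an estimate. It has *budget* $n$ over a class of kernels $P=(P_{\mathbf x})$ if $E_PN\le n$ throughout the class. Its design is *fixed* if the sites and $N$ depend on the auxiliary randomization alone. The following conditions are in force throughout.

*Condition 1.* The distribution $\mu$ is known and has no atoms.

*Condition 2.* $E(|Y|^8\mid\mathbf X=\mathbf x)\le A^8$ for all $\mathbf x$, where $A\ge5$ is known.

Let $\mathcal P$ be the class of all kernels satisfying Condition 2. Put $Z=(Y,Y^2)$, with conditional mean $M(\mathbf x)$ and covariance matrix $\Sigma(\mathbf x)$. Both are polynomial functions of $\nu(\mathbf x)=E(\tilde Z\mid\mathbf x)$, where $\tilde Z=(Y,Y^2,Y^3,Y^4)$. We write $P_n\to P$ if $\nu_n\to\nu$ in $L^2(\mu)$, at any speed.

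To cover ratios and subsets of covariates, consider

$$\Psi(P)=H(S_1,\dots,S_k),\qquad S_j=E\phi_j\big(U_j,E(Z\mid U_j)\big),\tag{2.1}$$

where each $U_j=u_j(\mathbf X)$ is a subvector of $\mathbf X$, possibly all of it.

*Condition 3.* The functions $\phi_j(u,t)$ are measurable and $\phi_j(u,0)$ is bounded. The gradients $\nabla\phi_j$ with respect to $t$ are bounded and Lipschitz in $t$, uniformly in $u$. The gradient of $H$ is bounded and Lipschitz.

With $\mathbf S=(S_1,\dots,S_k)$, define

$$a(\mathbf X)=\sum_j\partial_jH(\mathbf S)\,\nabla\phi_j\big(U_j,E(Z\mid U_j)\big),\qquad s=(a^T\Sigma a)^{1/2},\qquad V(P)=\Big(\int s\,d\mu\Big)^2 .$$

For the functional (1.1), this gives $V(P)=\{E(|\phi'(m)|\sigma)\}^2$.

We shall use the following device of Blanchet and Glynn (2015). Given i.i.d. vectors $\xi_1,\xi_2,\dots$, let $\bar\xi_j$ be the mean of the first $2^j$. Let $\bar\xi_j'$ and $\bar\xi_j''$ be the means of the two halves of that block. Put

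$$\Delta_j=f(\bar\xi_j)-\tfrac12\{f(\bar\xi_j')+f(\bar\xi_j'')\},\qquad W_\ell(f)=f(\bar\xi_\ell)+\frac{\Delta_{\ell+I}}{p_I},\tag{2.2}$$

where $I$ is drawn independently, with $P(I=i)=p_i\propto2^{-3i/2}$ for $i\ge1$. By Lemma 5.1, $W_\ell(f)$ is unbiased for $f(E\xi_1)$.

Let $n\ge36$, $n_0=\lfloor n^{1/2}\rfloor$ and $n'=n-3n_0$. The procedure has three steps.

*Step 1: the pilot.* Use $n_0$ runs at independent sites from $\mu$ to form an estimate $g$ of $\nu$, with coordinates in $[-A^4,A^4]$. Let $D=\|g-\nu\|_{L^2(\mu)}$. Run $n_0$ further sites from $\mu$ twice each. Estimate $D^2$ by $\hat D^2$, the average inner product of the two residuals $\tilde Z-g$ at a site. Set

$$\varepsilon=\min\big\{\tfrac12,\ \big(\max(\hat D^2,0)+n^{-1/8}\big)^{1/4}\big\}.$$

One possible pilot is the *histogram*. Fix increasing finite partitions that generate the Borel sets, the $n$th having at most $n^{1/4}$ cells. On a cell $F$ of positive mass, let $g$ be $\{n_0\mu(F)\}^{-1}\sum_i\tilde Z_i1\{\mathbf X_i\in F\}$, truncated coordinatewise. Put $g=0$ on the other cells.

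Compute $\hat M$ and $\hat\Sigma$ from $g$ as $M$ and $\Sigma$ are computed from $\nu$. Put $\hat M_j(u)=E(\hat M(\mathbf X)\mid U_j=u)$ and

$$S_j^0=E\phi_j(U_j,\hat M_j(U_j)),\qquad \hat a_j(\mathbf X)=\nabla\phi_j(U_j,\hat M_j(U_j)).$$

With the pilot held fixed, we have the exact expansion

$$S_j=S_j^0+E\{\hat a_j(\mathbf X)^T(Z-\hat M(\mathbf X))\}+E\rho_j\big(U_j,E(Z-\hat M(\mathbf X)\mid U_j)\big).\tag{2.3}$$

Here $\rho_j(u,t)$ is the remainder, at increment $t$, of the first-order Taylor expansion of $\phi_j(u,\cdot)$ about $\hat M_j(u)$.

*Step 2: the linear term.* Let

$$\hat a=\sum_j\partial_jH(\mathbf S^0)\hat a_j,\qquad \hat s=\{\max(\hat a^T\hat\Sigma\hat a,0)\}^{1/2},\qquad q=\frac{\hat s+\varepsilon}{\int(\hat s+\varepsilon)\,d\mu}.$$

Make $n_1=\lfloor(1-\varepsilon)n'\rfloor$ runs at independent sites from $q\,d\mu$. Estimate the second term of (2.3) by the average of $\hat a_j^T(Z-\hat M)/q$.

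*Step 3: the remainder.* Choose $\ell$ with $\varepsilon^{-2}\le2^\ell<2\varepsilon^{-2}$. For each $j$, draw $U_j$, and then draw sites independently from the conditional law of $\mathbf X$ given $U_j$. Compute $W_\ell(\rho_j(U_j,\cdot))$ from the residuals $Z-\hat M$ at these sites. Sum a Poisson($\lambda$) number of independent copies and divide by $\lambda$, where $\lambda$ makes the expected cost equal to $\varepsilon n'/k$.

Let $\hat S_j$ be the resulting estimate of (2.3), and let $\hat\Psi=H(\hat S_1,\dots,\hat S_k)$.

**THEOREM 2.1.** *Under Conditions 1–3 the procedure has budget $n$. For every pilot and every $P\in\mathcal P$,*

$$\Big|\{nE_P(\hat\Psi-\Psi(P))^2\}^{1/2}-V(P)^{1/2}\Big|\le C\{(E_PD^2)^{1/8}+n^{-1/64}\},\tag{2.4}$$

*where $C$ depends only on $A$, $k$ and the bounds in Condition 3. With the histogram pilot, whenever $P_n\to P$ in $\mathcal P$,*

$$nE_{P_n}(\hat\Psi-\Psi(P_n))^2\to V(P),\qquad n^{1/2}(\hat\Psi-\Psi(P_n))\Rightarrow N(0,V(P)).\tag{2.5}$$

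No sequential design does better.

**PROPOSITION 2.1.** *Assume Conditions 1–3. Let $P$ satisfy Condition 2 with a constant smaller than $A$, and let $v<V(P)$. For any procedures with budget $n$ over $\mathcal P$ and estimates $\tilde\Psi_n$, there are $P_n\to P$ in $\mathcal P$ with $\liminf nE_{P_n}(\tilde\Psi_n-\Psi(P_n))^2\ge v$.*

The three measures of Doksum and Samarov have the form

$$\gamma=1-\frac{E(Y-m(\mathbf X))^2}{\tau_0^2},\qquad\tau_0^2=E(Y-m_0(\mathbf X))^2 .$$

Taking $m_0=EY$ gives $\eta^2$. The best linear predictor gives the nonlinearity index, and $m_0=E(Y\mid\mathbf X_J)$ gives the measure of subset importance.

**COROLLARY 2.1.** *Restrict $\mathcal P$ by a fixed positive lower bound on $\tau_0^2$. For the nonlinearity index, assume also that $\mathbf X$ is bounded and has a nonsingular covariance matrix. Then each of the three measures has an estimator satisfying (2.5), with*

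$$V(P)=\tau_0^{-4}\Big[E\operatorname{Var}^{1/2}\big\{(Y-m)^2-(1-\gamma)(Y-m_0)^2\,\big|\,\mathbf X\big\}\Big]^2 .$$

PROOF. We have $1-\gamma=(EY^2-Em^2)/(EY^2-Em_0^2)$. In the first two cases, $Em_0^2$ is a known quadratic form in $Em(\mathbf X)$ and $E\{\mathbf Xm(\mathbf X)\}$. In the third it is a functional of the type $S_j$. All arguments range over compact sets, so $H$ and the $\phi_j$ can be modified elsewhere to satisfy Condition 3. Differentiation gives

$$a^TZ=-\tau_0^{-2}\{Y^2-2mY-(1-\gamma)(Y^2-2m_0Y)\}.\qquad\square$$

REMARK 2.1. The dimension enters (2.4) only through the pilot error, and the exponents have not been optimized. No trimming of the covariates is needed. In the setting of (2.5), $\varepsilon\to0$ in probability. Hence a vanishing fraction of the runs is spent on replication, and $N/n\to1$ in probability.

## 3. The minimax risk for an arbitrary functional

We return to (1.1) and drop all smoothness assumptions on $\phi$. For discontinuous $\phi$, the law of $m(\mathbf X)$ has to be kept from concentrating at a jump.

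*Condition 4.* The variable $m(\mathbf X)$ has a Lebesgue density bounded by a known $B\ge1$.

Let $\mathcal P_B$ be the corresponding subclass of $\mathcal P$. It is invariant under all measure-preserving rearrangements of the covariate space, so it imposes no smoothness on $m$.

Let $\mathcal R_{1,n}(\phi)$ be the infimum of $\sup_{\mathcal P_B}\{E_P(\hat S-S)^2\}^{1/2}$ over all procedures with budget $n$. Let $\mathcal R_{2,n}(\phi)$ be the infimum over those with a fixed design. For $p=1,2$, put

$$\omega_p(\psi,t)=\sup_{|u|\le t}\|\psi(\cdot+u)-2\psi+\psi(\cdot-u)\|_p,\qquad \|\psi\|_{(p)}=\|\psi\|_p+\int_0^1\frac{\omega_p(\psi,t)}{t^2}\,dt,$$

where $\|\cdot\|_p$ is the norm of $L^p(R)$. Thus $\|\cdot\|_{(p)}$ is the norm of the Besov space $B^1_{p,1}$. Finally, let

$$K_p(\phi,\delta)=\inf_\psi\{\|\phi-\psi\|_1+\delta\|\psi\|_{(p)}\}.$$

**THEOREM 3.1.** *Assume Conditions 1, 2 and 4. There are $c,C>0$, depending only on $A$ and $B$, such that for every integrable $\phi$ vanishing outside $[-1,1]$, every $n\ge4$ and $p=1,2$,*

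$$cK_p(\phi,n^{-1/2})\le\mathcal R_{p,n}(\phi)\le CK_p(\phi,n^{-1/2}).\tag{3.1}$$

*The lower bounds hold even if the errors are known to be standard normal. Moreover, $K_1(\phi,n^{-1/2})$ is within absolute constant factors of (1.2).*

**COROLLARY 3.1.** *In the setting of Theorem 3.1, $\mathcal R_{p,n}(\phi)=O(n^{-1/2})$ if and only if $\phi\in B^1_{p,1}$. In that case an unbiased estimator attains the rate.*

A function in $B^1_{1,1}$ has an integrable derivative, so $V(P)=\{E(|\phi'(m)|\sigma)\}^2$ is finite on $\mathcal P_B$. This variance is attainable whenever the root-$n$ rate is.

**THEOREM 3.2.** *Assume Conditions 1, 2 and 4, and let $\phi\in B^1_{1,1}$.*

(i) *There are procedures with budget $n$ whose mean squared error is $O(1/n)$ uniformly on $\mathcal P_B$, and which satisfy (2.5) with $\Psi=S$ whenever $P_n\to P$ in $\mathcal P_B$.*

(ii) *Let $P\in\mathcal P_B$ and $v$ be as in Proposition 2.1. Then its conclusion holds with $\mathcal P$ replaced by $\mathcal P_{B'}$, for some finite $B'$ depending on $\phi$, $P$ and $v$.*

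EXAMPLE 3.1. Let $\phi(t)=t^\beta1\{t>0\}$, multiplied by a smooth cutoff that equals 1 near zero and vanishes outside $[-1,1]$. The minimax rates are as follows.

| Singularity | Sequential designs | Fixed designs |
|---|---|---|
| $\beta=0$ (jump) | $n^{-1/2}\log n$ | $n^{-1/3}$ |
| $0<\beta<1/2$ | $n^{-1/2}$ | $n^{-(1+\beta)/3}$ |
| $1/2<\beta\le1$ | $n^{-1/2}$ | $n^{-1/2}$ |

The part removed by the cutoff is smooth and can be estimated at the root-$n$ rate. The first row therefore gives the rates for $P(m(\mathbf X)>0)$. In particular, the order $\epsilon^{-2}\log^2(1/\epsilon)$ for the number of runs needed to reach accuracy $\epsilon$, obtained by Giles and Haji-Ali (2019), cannot be improved over $\mathcal P_B$.

REMARK 3.1. The upper bounds in (3.1) require only the ability to sample sites from $\mu$ and to repeat them. The characterization does rely on Condition 4. We do not determine the rates for nonsmooth $\phi$ without it.

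## 4. Replication in fixed designs

Suppose that all runs must be planned in advance. Let the $n$th design have independent sites from $\mu$, with prescribed multiplicities summing to $n$. Let $R_n$ be the multiplicity of the site of a run chosen uniformly from the $n$ runs. The natural target for $T$ is now $4E(m^2\sigma^2)$, the variance that Doksum and Samarov identify for a known design density.

**THEOREM 4.1.** *Assume Conditions 1 and 2. These designs admit estimators such that*

$$nE_{P_n}(\hat T-T(P_n))^2\to4E_P(m^2\sigma^2)\quad\text{whenever }P_n\to P\text{ in }\mathcal P\tag{4.1}$$

*if and only if*

$$(R_n)\text{ is tight}\qquad\text{and}\qquad\lim_{k\to\infty}\liminf_{n\to\infty}E\min(R_n,k)=\infty.\tag{4.2}$$

REMARK 4.1. In a balanced design $R_n$ is not random, so (4.2) fails. This excludes duplicates, and it also excludes any common number of replicates that grows with $n$. The condition holds if the limiting fraction of runs at sites of multiplicity $r$ is $6/(\pi r)^2$, $r\ge1$.

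## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $E_{\mathbf x}$ for expectation at a given site.

**LEMMA 5.1.** *Suppose that $\nabla f$ has Lipschitz constant $b$ and that $E|\xi_1-E\xi_1|^4\le C$. Then $W_\ell(f)$ uses at most $C2^\ell$ observations on average, and*

$$EW_\ell(f)=f(E\xi_1),\qquad EW_\ell(f)^2\le2Ef(\bar\xi_\ell)^2+Cb^24^{-\ell}.$$

PROOF. Taylor's formula gives

$$|\Delta_j|\le b|\bar\xi_j'-\bar\xi_j''|^2/8,\tag{5.1}$$

so $E\Delta_j^2\le Cb^24^{-j}$. Also $E\Delta_j=Ef(\bar\xi_j)-Ef(\bar\xi_{j-1})$ and $Ef(\bar\xi_j)\to f(E\xi_1)$, which gives the mean. The other claims follow from the convergence of $\sum2^ip_i$ and $\sum4^{-i}/p_i$. $\square$

We also use the fact that the sum of a Poisson($\lambda$) number of independent copies of $W$, divided by $\lambda$, has mean $EW$ and variance $EW^2/\lambda$.

PROOF OF THEOREM 2.1. The budget holds by construction. Condition on Step 1 and put $\kappa=\varepsilon+D^2/\varepsilon^3$. Then $D/\varepsilon\le\kappa$, $D^{1/2}\le2\kappa$ and $\varepsilon\ge n^{-1/32}/2$.

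Let $e,e'\in R^k$ be the errors of Steps 2 and 3. Both have mean zero. Since $q\ge c\varepsilon$, a summand in Step 2 has second moment at most $C/\varepsilon$ and fourth moment at most $C/\varepsilon^3$. Hence

$$nE|e|^4\le C/(n\varepsilon^2)\le C\varepsilon .$$

In Step 3 we have $|\rho_j(u,t)|\le C|t|^2$. The conditional mean of the residual given $U_j$ is bounded and has second moment at most $D^2$. By Lemma 5.1, one copy has second moment at most $C(D^2+\varepsilon^4)$. As $\lambda\ge cn\varepsilon^3$, it follows that $nE|e'|^2\le C\kappa$. By Condition 3,

$$\hat\Psi-\Psi=\nabla H(\mathbf S)^Te+O(|e'|+|e|^2),\tag{5.2}$$

and the last term has second moment at most $C\kappa/n$.

Put $\tilde a=\sum_j\partial_jH(\mathbf S)\hat a_j$ and $\tilde s^2(\mathbf x)=E_{\mathbf x}\{\tilde a^T(Z-\hat M)\}^2$. Then

$$n_1\operatorname{Var}(\nabla H(\mathbf S)^Te)=\int\tilde s^2/q\,d\mu+O(D^2).$$

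By Condition 3 and Jensen's inequality, $\tilde a-\hat a$, $a-\hat a$, $M-\hat M$ and $\Sigma-\hat\Sigma$ have $L^2(\mu)$ norms at most $CD$. All the functions involved are bounded. Therefore

$$\int|\tilde s^2-\hat s^2|\,d\mu+\int|s^2-\hat s^2|\,d\mu\le CD,\qquad\int|s-\hat s|\,d\mu\le CD^{1/2}.$$

Using $\hat s-\varepsilon\le\hat s^2/(\hat s+\varepsilon)\le\hat s$, we obtain

$$\int\frac{\tilde s^2}{q}\,d\mu=\Big(\int\hat s\,d\mu+\varepsilon\Big)\Big(\int\hat s\,d\mu+O(\varepsilon+D/\varepsilon)\Big)=V(P)+O(\kappa).$$

Since $n/n_1=1+O(\varepsilon)$, this yields

$$\Big|\big\{nE\big((\hat\Psi-\Psi)^2\mid\text{Step 1}\big)\big\}^{1/2}-V(P)^{1/2}\Big|\le C\kappa^{1/2}.\tag{5.3}$$

Given $g$, the statistic $\hat D^2$ has mean $D^2$ and variance at most $C/n_0$. So $D^2\le\hat D^2+n^{-1/8}$ with probability at least $1-Cn^{-1/4}$. As $D$ is bounded,

$$\kappa\le C\varepsilon\ \text{ with probability at least }1-Cn^{-1/4},\qquad\kappa\le Cn^{3/32}\ \text{ always}.\tag{5.4}$$

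Jensen's inequality now gives $E\kappa\le C\{(ED^2)^{1/4}+n^{-1/32}\}$, and (2.4) follows from (5.3).

For the histogram, let $\Pi_n$ denote conditional expectation given the $n$th partition. Truncation does not increase the error, so under $P_n$,

$$ED^2\le\|\nu_n-\Pi_n\nu_n\|^2+Cn^{1/4}/n_0 .$$

The norm on the right is at most $\|\nu_n-\nu\|+\|\nu-\Pi_n\nu\|$, which tends to zero by martingale convergence. Also $V(P_n)\to V(P)$. This proves the first part of (2.5).

Given Step 1, $n^{1/2}\nabla H(\mathbf S)^Te$ is a sum of independent centered terms. Its variance tends to $V(P)$ in probability, and the fourth moments of the terms sum to at most $C/(n\varepsilon^3)\to0$. Lyapunov's theorem and (5.2) give the second part. $\square$

PROOF OF PROPOSITION 2.1. Let $w=a(\mathbf x)^T(Z-M(\mathbf x))$, let $w_k$ be $w$ clipped to $[-k,k]$, and put

$$h=(w_k-E_{\mathbf x}w_k)/(s+1/k).$$

Then $h$ is bounded, $E_{\mathbf x}h=0$ and $E_{\mathbf x}h^2\le1$. For small $t$, the kernels $dP^t_{\mathbf x}=(1+th)\,dP_{\mathbf x}$ belong to $\mathcal P$. The function $\Psi(P^t)$ is continuously differentiable, with derivative $\int E_{\mathbf x}(wh)\,d\mu$ at zero. By dominated convergence this tends to $\int s\,d\mu$ as $k\to\infty$. Fix $k$ so that its square exceeds $v$.

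For $|t|\le n^{-1/4}$, the score of the experiment is a stopped martingale with bounded increments $h/(1+th)$. Their conditional variances are at most $1+o(1)$. Since $EN\le n$, the score has mean zero and variance at most $n(1+o(1))$.

Take a prior on this interval with Fisher information $O(n^{1/2})$. The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by the squared mean derivative of $\Psi(P^t)$, divided by the sum of the mean information and the prior information. This proves the claim. $\square$

The upper bound in Theorem 3.1 rests on the next lemma. It estimates a bump of any width with a bounded product of cost and second moment.

**LEMMA 5.2.** *Let $w=2^{-\ell/2}$. Let $f$ be twice continuously differentiable and supported in $[z-Cw,z+Cw]$, with $|f|\le C$ and $|f''|\le Cw^{-2}$. Draw one site from $\mu$. Uniformly over $\mathcal P_B$:*

(i) *a sequential rule at that site gives an unbiased estimator of $Ef(m(\mathbf X))$ with second moment at most $Cw$ and expected cost at most $C/w$;*

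(ii) *$W_\ell(f)$, computed from responses at that site, has second moment at most $Cw$.*

PROOF. Let $\bar Y_i$ be the mean of the first $2^i$ responses. For $0\le i\le\ell$, put

$$b_i=w2^{3(\ell-i)/4}=2^{-i/2}2^{(\ell-i)/4},\qquad Q_i=\max\Big\{1,\ \max_{j\le i}(\bar Y_j-z)^2/b_j^2\Big\}.$$

Draw $\upsilon$ uniformly from $[0,1]$ and make one run. After $2^i$ runs, stop and report zero if $\upsilon Q_i>1$. Otherwise double the number of runs if $i<\ell$. If $i=\ell$, complete the calculation of $W_\ell(f)$ from the same sequence of responses and report $Q_\ell W_\ell(f)$.

Given $I$ and the whole potential sequence of responses, the last alternative has probability $1/Q_\ell$. So at a site $\mathbf x$ the report has mean $f(m(\mathbf x))$ and second moment $E_{\mathbf x}\{Q_\ell W_\ell(f)^2\}$.

*The cost.* Write $r=|m(\mathbf x)-z|$. Since $2^{-i}\le b_i^2$, Chebyshev's inequality for the event $|\bar Y_i-m|>r/2$ gives

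$$E_{\mathbf x}Q_i^{-1}\le C\min(1,b_i^2/r^2).$$

By Condition 4, the integral of this with respect to $\mu$ is at most $Cb_i$. The expected cost is therefore at most $1+C\sum_{i\le\ell}2^ib_i\le C2^{\ell/2}=C/w$.

*The second moment.* We have

$$Q_\ell\le C(1+r^2/w^2+\Xi^2),\qquad\Xi^2=\sum_{i\le\ell}2^{-(\ell-i)/2}\,2^i(\bar Y_i-m)^2 .$$

Put $\zeta_\ell=1+2^{\ell/2}|\bar Y_\ell-m|$ and, for $j>\ell$,

$$\zeta_j=1+2^{j/2}(|\bar Y_j'-m|+|\bar Y_j''-m|).$$

By the Marcinkiewicz–Zygmund and Minkowski inequalities, $\Xi$ and all the $\zeta_j$ have uniformly bounded eighth moments.

In this paragraph only, let $\Delta_\ell$ stand for $f(\bar Y_\ell)$. For each $j\ge\ell$, (5.1) and the bound on $f$ give $|\Delta_j|\le C2^{\ell-j}\zeta_j^2$. By the support condition, $\Delta_j=0$ unless $1+r/w\le C\zeta_j$. Consequently,

$$E_{\mathbf x}(Q_\ell\Delta_j^2)\le\frac{C4^{\ell-j}}{(1+r/w)^2}E_{\mathbf x}\{\zeta_j^6(\zeta_j^2+\Xi^2)\}\le\frac{C4^{\ell-j}}{(1+r/w)^2}.$$

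Summing with the weights $1/p_{j-\ell}$ gives $E_{\mathbf x}\{Q_\ell W_\ell(f)^2\}\le C(1+r/w)^{-2}$. By Condition 4, its integral is at most $Cw$. This proves (i), and also (ii) because $Q_\ell\ge1$. $\square$

PROOF OF THE UPPER BOUNDS IN THEOREM 3.1. We use the expansion of Besov functions in sufficiently regular, compactly supported wavelets [Härdle, Kerkyacharian, Picard and Tsybakov (1998), Chapter 9], in the following form. There are $C^2$ functions $f_{iz}$, $i\ge0$, satisfying the assumptions of Lemma 5.2 with $w=2^{-i}$. For each $i$, any point lies in a bounded number of their supports. Every $\psi\in B^1_{p,1}$ equals almost everywhere the uniformly convergent series $\sum_{i,z}c_{iz}f_{iz}$, with

$$\sum_i2^{i(1-1/p)}\Big(\sum_z|c_{iz}|^p\Big)^{1/p}\le C\|\psi\|_{(p)}.\tag{5.5}$$

The series also converges in $B^1_{p,1}$. Termwise differentiation gives $\|\psi'\|_p\le C\|\psi\|_{(p)}$.

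Suppose that the terms of a series have unbiased estimators with second moments at most $v_j$ and expected costs at most $t_j$. Let $\Gamma=\sum_j(v_jt_j)^{1/2}$. For the $j$th term, use a Poisson number of copies with mean $\lambda_j=n(v_j/t_j)^{1/2}/\Gamma$. This gives an unbiased estimator of the sum, with expected cost at most $n$ and variance at most $\Gamma^2/n$.

For $p=1$, take the terms to be $c_{iz}Ef_{iz}(m(\mathbf X))$. Lemma 5.2(i) gives $\Gamma\le C\sum|c_{iz}|$.

For $p=2$, take as terms the expectations of the layers $F_i=\sum_zc_{iz}f_{iz}$, estimated by $W_{2i}(F_i)$. This design is fixed. The statistic (2.2) is linear in $f$ and evaluates $f$ at four points, so only a bounded number of the $W_{2i}(f_{iz})$ are nonzero. The Cauchy–Schwarz inequality and Lemma 5.2(ii) allow $v_i=C2^{-i}\sum_zc_{iz}^2$, and we may take $t_i=C4^i$.

In both cases (5.5) shows that

$$E\psi(m(\mathbf X))\text{ has an unbiased estimator with budget }n\text{ and variance at most }C\|\psi\|_{(p)}^2/n.\tag{5.6}$$

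As an estimator of $S$, it has bias at most $B\|\phi-\psi\|_1$. It remains to minimize over $\psi$. $\square$

For the lower bounds, let $G$ be a distribution on $[-3,3]$. In the experiment $\mathcal E(G)$, every site receives an independent value $\theta\sim G$ when it is first visited, and the runs at that site are $N(\theta,1)$.

**LEMMA 5.3.** *For any procedure, the expected cost and the mean squared error about any constant in $\mathcal E(G)$ are at most their suprema over the kernels $P_{\mathbf x}=N(m(\mathbf x),1)$ with $|m|\le3$ and $m(\mathbf X)\sim G$.*

PROOF. A standard Borel space with a nonatomic probability measure is isomorphic to the unit interval with Lebesgue measure [Kechris (1995), Theorem 17.41]. We may thus take $\mu$ uniform on $[0,1)$.

Divide this interval into $k$ equal cells. On cell $j$ put $m(x)=G^{-1}(\{kx+\upsilon_j\})$, where the braces denote fractional part and the $\upsilon_j$ are independent and uniform. For every realization, $m(X)\sim G$. Values at points in different cells are independent with law $G$.

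This randomized experiment can be coupled with $\mathcal E(G)$ until two distinct sites in one cell have been visited. For fixed $t$, the probability of that event within the first $t$ runs of $\mathcal E(G)$ tends to zero as $k\to\infty$. Hence the expectations of $\min(N,t)$ and of $\min(\text{loss},t)1\{N\le t\}$ converge to their values in $\mathcal E(G)$. Now let $t\to\infty$. $\square$

PROOF OF THE LOWER BOUNDS IN THEOREM 3.1. Put $\delta=n^{-1/2}$. The map $K_p(\cdot,\delta)$ is a seminorm on $L^1$, dominated by $\|\cdot\|_1$. By the Hahn–Banach theorem there is a function $h_0$ with

$$|h_0|\le1,\qquad\int h_0\phi=K_p(\phi,\delta),\qquad\Big|\int h_0\psi\Big|\le\delta\|\psi\|_{(p)}\quad(\psi\in L^1).$$

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Let $b$ be a smooth probability density supported in $(1,2)$. Put

$$h=\chi h_0-b\int\chi h_0 .$$

Then $|h|\le C$, $\int h=0$ and $\int h\phi=K_p(\phi,\delta)$.

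Since $\omega_p(F,t)\le\min(4\|F\|_p,t^2\|F''\|_p)$, we have

$$\|F\|_{(p)}\le C(w^{-1}\|F\|_p+w\|F''\|_p),\qquad0<w\le1.$$

Applying this to $\chi f$ and to $\chi$ gives, for every $f\in C^2[-2,2]$ and $0<w\le1$,

$$\Big|\int hf\Big|\le C\delta\sum_{j=0}^2w^{j-1}\|f^{(j)}\|_{L^p[-2,2]}.\tag{5.7}$$

Let $G_0$ be uniform on $[-3,3]$, and let $dG_1=(1+\alpha h)\,dG_0$. Here $\alpha$ is a small absolute constant with $|\alpha h|\le1/2$. The corresponding kernels in Lemma 5.3 belong to $\mathcal P_B$, and the two values of $S$ differ by $\alpha K_p(\phi,\delta)/6$. By Lemma 5.3 and the two-point inequality, it suffices to bound the Kullback–Leibler divergence of $\mathcal E(G_0)$ from $\mathcal E(G_1)$ by $C\alpha^2$.

At a site with $t$ runs whose responses sum to $y$, the posterior density under $G_0$ is

$$\pi(\theta)\propto\exp(y\theta-t\theta^2/2),\qquad|\theta|\le3.$$

The design probabilities cancel from the likelihood ratio of the whole experiment. That ratio is the product, over the visited sites, of

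$$L(y,t)=1+\alpha\int h\pi\in[\tfrac12,\tfrac32].$$

*Sequential designs* ($p=1$). We claim that

$$|\partial_yL(y,t)|\le C\alpha\delta\qquad\text{for all }y\in R,\ t\ge1.\tag{5.8}$$

Indeed, $\partial_yL=\alpha\int hf$, where $f(\theta)=(\theta-\bar\theta)\pi(\theta)$ and $\bar\theta$ is the posterior mean.

If $|y/t|\le5/2$, put $w=t^{-1/2}$. On $[-3,3]$, $\pi$ is the $N(y/t,w^2)$ density divided by a probability that is bounded away from zero. Thus $|\bar\theta-y/t|\le Cw$ and $\|f^{(j)}\|_{L^1[-2,2]}\le Cw^{1-j}$. Now (5.7) gives (5.8).

If $y/t>5/2$, then for $\theta\in[-2,2]$ and $\theta'\in[9/4,5/2]$,

$$\log\frac{\pi(\theta')}{\pi(\theta)}=(\theta'-\theta)\Big(y-t\,\frac{\theta+\theta'}2\Big)\ge\frac y{40}.$$

Hence $\pi\le4e^{-y/40}$ on $[-2,2]$, and $|f^{(j)}|\le C(1+y)^2e^{-y/40}\le C$ there for $j\le2$. Use (5.7) with $w=1$. The case $y/t<-5/2$ is symmetric, so (5.8) is proved.

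Whichever site is chosen, a run with response $Y$ changes a single factor, from $L=L(y,t)$ to $L^+=L(y+Y,t+1)$. For a new site, $L(0,0)=1$. Under $G_0$, given the past, $L^+$ has mean $L$ and $Y$ has variance at most 10. By (5.8), $L^+$ has conditional variance at most $C\alpha^2\delta^2$.

On $[1/3,3]$ we have $-\log u\le1-u+C(u-1)^2$. Each run therefore adds at most $C\alpha^2\delta^2$ to the divergence. The increments are bounded and $E_0N\le n$, so the total is at most $C\alpha^2\delta^2n=C\alpha^2$.

*Fixed designs* ($p=2$). Condition on the design and consider a site with $r$ runs. Put $f(\theta)=E_\theta(L-1)$. Differentiating the normal density of the sample mean and using the Cauchy–Schwarz inequality, we get

$$|f^{(j)}(\theta)|^2\le j!\,r^jE_\theta(L-1)^2,\qquad j=0,1,2.$$

By (5.7) with $w=r^{-1/2}$,

$$E_0(L-1)^2=\frac\alpha6\int hf\le C\alpha\delta r^{1/2}\{E_0(L-1)^2\}^{1/2}.$$

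The site thus contributes at most $CE_0(L-1)^2\le C\alpha^2\delta^2r$ to the divergence. Sum over the sites and average over the design. $\square$

PROOF OF (1.2), COROLLARY 3.1 AND EXAMPLE 3.1. For every $\psi$, we have $\omega_1(\phi,t)\le4\|\phi-\psi\|_1+\omega_1(\psi,t)$. Hence (1.2) is at most $CK_1(\phi,\delta)$.

Conversely, let $\phi_w$ be the convolution of $\phi$ with a fixed smooth even density rescaled to $[-w,w]$. Both $\phi_w-\phi$ and $\phi_w''$ are integrals of second differences of $\phi$. This gives $\|\phi_w-\phi\|_p\le\omega_p(\phi,w)$ and $\|\phi_w''\|_p\le Cw^{-2}\omega_p(\phi,w)$. Since $\omega_p(\phi_w,t)\le\omega_p(\phi,t)$, it follows that

$$\|\phi_w\|_{(p)}\le\|\phi\|_p+C\,\frac{\omega_p(\phi,w)}w+\int_w^1\frac{\omega_p(\phi,t)}{t^2}\,dt.\tag{5.9}$$

Take $p=1$ and $w=\delta\le1/2$, and note that $\omega_1(\phi,\delta)\le2\delta\int_\delta^{2\delta}\omega_1(\phi,t)t^{-2}dt$. This bounds $K_1(\phi,\delta)$ by a multiple of (1.2).

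Sufficiency in Corollary 3.1 is (5.6). If $\mathcal R_{p,n}=O(n^{-1/2})$, then (3.1) provides $\psi_n\to\phi$ in $L^1$ with $\|\psi_n\|_{(p)}$ bounded. Fatou's lemma, along a subsequence converging almost everywhere, gives $\|\phi\|_{(p)}<\infty$.

In Example 3.1, direct calculation gives $\omega_p(\phi,t)\asymp t^{\beta+1/p}$. This settles the first column and the last row. For $\beta<1/2$ take $w=\delta^{2/3}$, so that (5.9) gives $K_2(\phi,\delta)\le Cw^{1+\beta}$. For the converse, let $F$ be a nonzero, smooth, odd, compactly supported function that is nonnegative on the positive axis. For small $w$ and any $\psi$, integration by parts gives

$$cw^{1+\beta}\le\int\phi(t)F(t/w)\,dt\le C\|\phi-\psi\|_1+Cw^{3/2}\|\psi'\|_2 .$$

Since $w^{3/2}=\delta$, we get $K_2(\phi,\delta)\ge cw^{1+\beta}$. $\square$

PROOF OF THEOREM 3.2. (i) Finite wavelet sums are dense in $B^1_{1,1}$. We can therefore choose such sums $\psi_\varepsilon$, piecewise constant in $\varepsilon$, with $C^2$ norm at most $\varepsilon^{-1/4}$, such that $\tau(\varepsilon)=\|\phi-\psi_\varepsilon\|_{(1)}$ is bounded and tends to zero with $\varepsilon$.

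Carry out Step 1 with the histogram, which does not depend on the functional. Assign the fraction $\min\{1/2,\tau(\varepsilon)+\varepsilon\}$ of the remaining budget to the estimator (5.6) for $\phi-\psi_\varepsilon$. Its conditional variance is at most $C\tau(\varepsilon)/n$. Use the rest for Steps 2 and 3 with the function $\varepsilon^{1/4}\psi_\varepsilon$, multiply the result by $\varepsilon^{-1/4}$, and add the two estimates.

Uniformly on $\mathcal P_B$, the values of $V^{1/2}$ for $\phi$ and $\psi_\varepsilon$ differ by at most $AB\|\phi'-\psi_\varepsilon'\|_1\le C\tau(\varepsilon)$. In particular, $V(P_n)\to V(P)$. By (5.3), the normalized conditional root mean squared error under $P_n$ differs from $V(P_n)^{1/2}$ by at most

$$C\{\varepsilon^{-1/4}\kappa^{1/2}+\tau(\varepsilon)^{1/2}\}.$$

By (5.4), $E(\varepsilon^{-1/2}\kappa)\le CE\varepsilon^{1/2}+Cn^{7/64-1/4}$. The displayed quantity therefore has a bounded second moment, which tends to zero when $P_n\to P$. The normal limit follows as before, with Lyapunov sum at most $C/(n\varepsilon^4)$.

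(ii) Construct $h$ as in the proof of Proposition 2.1, with $w=Y-m$ and $s=\sigma$. Then $0\le E_{\mathbf x}(Yh)\le\sigma$, and $E_{\mathbf x}(Yh)\to\sigma$ as $k\to\infty$. Multiply $h$ by a factor in $[0,1]$, depending on $\mathbf x$, that rounds $E_{\mathbf x}(Yh)$ down to a multiple of $1/k$. Then multiply it by the sign of $\phi'(m(\mathbf x))$.

The regression function of $P^t$ is now $m+tb$, where $b$ takes finitely many values $b_i$. Let $g_i\le B$ be the subdensity of $m(\mathbf X)$ on the event $\{b=b_i\}$. Then $m+tb$ has density $\sum_ig_i(\cdot-tb_i)$, which is bounded by some $B'$. Moreover,

$$\frac d{dt}S(P^t)=\sum_ib_i\int\phi'(u+tb_i)g_i(u)\,du$$

is continuous in $t$, because $\phi'\in L^1$. At zero it equals $E(|\phi'(m)||b|)$, which tends to $V(P)^{1/2}$ as $k\to\infty$. The van Trees argument applies unchanged. $\square$

PROOF OF THEOREM 4.1. *Sufficiency.* By (4.2), there are $k_0$ and $c>0$ with $P(2\le R_n\le k_0)\ge c$ for large $n$. Also

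$$\lim_{k\to\infty}\liminf_{n\to\infty}E(R_n1\{R_n\le k\})=\infty,$$

since $E\min(R_n,k')\le E(R_n1\{R_n\le k\})+k'P(R_n>k)$ for every $k'$.

Perform Step 1, with the histogram, on $2n_0$ sites of multiplicity between 2 and $k_0$. Of the other sites, retain those with multiplicity $r\le k=\max(k_0,1/\varepsilon)$. Let $n_1=\sum r$ and $n_2=\sum r(r-1)$ over the retained sites. Both are at least $cn$ for large $n$. When $P_n\to P$, we have $n_1/n\to1$ and $n_2/n\to\infty$ in probability.

Let $\hat m$ be the first coordinate of $g$, and let $e_1,\dots,e_r$ be the residuals $Y-\hat m$ at a site. Put

$$\hat T=\int\hat m^2d\mu+\frac2{n_1}\sum_{\rm sites}\hat m\sum_ie_i+\frac1{n_2}\sum_{\rm sites}\sum_{i\ne j}e_ie_j .$$

Given Step 1, this is unbiased. The second term has variance $\{4E(\hat m^2\sigma_n^2)+O(kD^2)\}/n_1$. At a site, the double sum has second moment at most $Cr(r-1)(1+r^2D^2)$. So the third term has variance at most $C(1+k^2D^2)/n_2$. Since $k^2D^2\le C\kappa$ and $E\kappa\to0$, (4.1) follows.

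*Necessity.* Let $P_{\mathbf x}=N(1,1)$, so that the limit in (4.1) is 4. Let $v(\delta)$ be the upper limit in $n$ of the maximal normalized risk over kernels with standard normal errors and $|m-1|\le3\delta$ almost everywhere. By (4.1) and a diagonal argument, $v(\delta)\to4$ as $\delta\to0$.

Let $\xi$ have a smooth even density on $[-1,1]$ with finite Fisher information $I(\xi)$. In Lemma 5.3, take $G$ to be the law of $a+b\xi$, with $|a-1|\le\delta$ and $\delta\le b\le2\delta$. Then $T=a^2+b^2E\xi^2$.

By symmetry, the information matrix for $(a,b)$ at a site of multiplicity $r$ is diagonal. Stam's (1959) inequality states that reciprocal Fisher information for location is superadditive under convolution. It gives

$$I_a\le\frac r{1+rb^2/I(\xi)}.$$

We have $I_b\le r$, because this bound holds even when $\xi$ is observed. For a second bound, put $\lambda=br^{1/2}$ and $y=r^{1/2}(\bar Y-a)$. The density of $y$ relative to the standard normal is $E\{\cosh(\lambda y\xi)e^{-\lambda^2\xi^2/2}\}$. Since $|\sinh u|\le|u|\cosh u$, its logarithmic derivative in $\lambda$ is at most $\lambda(1+y^2)$ in absolute value. Together these bounds give

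$$I_b\le Cr\min(1,r\delta^2).$$

Apply the two-parameter van Trees inequality with a smooth product prior, symmetric in $a$ about 1. Summing the information over sites, we obtain

$$v(\delta)\ge\limsup_n\Big[\frac4{E(1+cR_n\delta^2)^{-1}+C_\delta/n}+\frac c{E\min(R_n,\delta^{-2})+C_\delta/n}\Big].$$

The first term is at least $4-o(1)$. Thus $v(\delta)\to4$ forces

$$\liminf_nE(1+cR_n\delta^2)^{-1}\to1\qquad\text{and}\qquad\liminf_nE\min(R_n,\delta^{-2})\to\infty .$$

These are the two conditions in (4.2). $\square$
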